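# How Many Features Does Harmless Overfitting Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao and Zhang showed that linear and neural tangent models which overfit benignly can have exploding adversarial risk, even when the ground truth is robust. We ask whether a different feature map of the same size would avoid this, and answer the question for Gaussian inputs with arbitrary covariance. With $n$ samples and $N$ features, the governing quantity is the load $u=nH/N$, where $H$ is an explicit water-filling function of the spectrum and the attack budget. Under a mild regularity condition there are three regimes. (i) If $u\to0$, the least adversarial harm over all feature maps is $\sigma^2u$, up to a factor $\log(1/u)$. (ii) If $u\asymp1$, it is of order $\sigma^2$. (iii) If $u\to\infty$, it diverges, and over a wide range it equals $(2+o(1))\sigma^2\log u$. The lower bounds hold for every interpolator and require no smoothness, boundedness or moment assumption on the features.

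## 1 Introduction

An interpolator of noisy labels can predict well on clean inputs (Bartlett et al., 2020) and still fail under small perturbations. Hao and Zhang (2024) proved this for two feature maps: the raw coordinates, and the tangent features of a two-layer ReLU network. In the linear model with noise variance $\sigma^2$ and budget $\alpha$, their lower bound on the adversarial risk is of order $\alpha^2\sigma^2n/\sum_{j>k^*}\lambda_j$, where the sum runs over the tail of the covariance spectrum. They contrast this with the law of robustness (Bubeck and Sellke, 2021), which suggests that large models should be safe.

Their result leaves two explanations open. The features may be badly chosen, or there may be too few of them. We therefore ask:

> *For a given covariance and budget, how much adversarial harm does overfitting cause under the best feature map of dimension $N$?*

Both explanations occur among Hao and Zhang's own examples. In one, $e^{n^{3/4}}$ linear features give exploding risk, although $\omega(n\log n)$ suitable features give no harm. In another, no map with the linear model's $n^2$ features has bounded risk, because order $n^{11/5}$ are needed.

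**Main contribution.**

- Theorem 1 lower bounds the adversarial risk at fresh test points, for every interpolator in every fixed $N$-dimensional function space.
- Theorem 2 gives matching constructions. Together the theorems locate the threshold for harmless overfitting at $N\asymp nH$, and they give the exact leading constant of the explosion below it.

The analysis has two ingredients.

- A transport inequality shows that the adversary can reach every set of typical points with probability at least $e^{-H}$. A quantizer shows that this exponent is sharp.
- A dimension count for polynomials shows that a function from a small space cannot be large at many training points while being small outside a set of probability $e^{-H}$.

## 2 Related works

**Benign overfitting.** Bartlett et al. (2020) and Tsigler and Bartlett (2023) describe the standard risk of linear interpolation through effective ranks. For general features, fitting noise costs standard risk of order $\sigma^2n/N$ (Muthukumar et al., 2020; Holzmüller, 2021; Ghosh and Belkin, 2023). We show that an adversary multiplies this cost by about $H$.

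**Laws of robustness.** Bubeck and Sellke (2021) lower bound the global Lipschitz constant of models with a controlled parametrization. Shmalo (2026) allows arbitrary weights in piecewise-linear two-layer networks, and Peter (2026) treats log-concave inputs. A large global Lipschitz constant need not produce errors near test points. For Gaussian inputs, the isoperimetric constant in the Bubeck–Sellke bound also depends only on $\lambda_1$, which equals one in Hao and Zhang's examples. More et al. (2026) study the connection with robust generalization.

**Adversarial risk of interpolators.** Dohmatob (2021), Bombari et al. (2023) and Hou (2026) analyze particular random-feature or tangent models. Paleka and Sanyal (2023) and Peng and Yang (2026) bound the risk of arbitrary interpolators. Paleka and Sanyal also show that, without restrictions on the model, high-dimensional data can be interpolated robustly. Goswami et al. (2017) prove space bounds for a related data structure, the distance-sensitive Bloom filter.

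**Techniques.** Concentration of measure is a known source of adversarial examples (Mahloujifar et al., 2019). Lemma 1 is an anisotropic refinement of Talagrand's (1996) inequality, close to the information-constrained inequality of Bai et al. (2020). Lemma 2 uses Shannon's random covering argument. Lemma 3 is a multi-sample version of the Hadamard-power argument of Welch (1974), Alon (2009), and Latała and Nayar (2020).

To our knowledge, no earlier work determines the adversarial test risk after optimizing over feature maps, or identifies its dependence on the spectrum.

## 3 Preliminaries

**Notation.** The constants $c,C>0$ are absolute unless stated otherwise, and $n$ exceeds an absolute constant. We write $\log_+=\max(\log,0)$. Functions are Borel and finite-valued. The suprema and events below are universally measurable.

### 3.1 Interpolation with fixed features

We observe $n$ independent examples with
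$$x_i\sim\mu=\mathcal N(0,\Sigma),\qquad y_i=f^*(x_i)+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma^2),$$
where the noise is independent of the inputs. Without loss of generality, $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p>0$.

A *feature space* $V$ is a linear space of functions on $\mathbb R^p$, of dimension at most $N$, chosen independently of the sample. It may depend on $\Sigma,f^*,\sigma,\alpha$ and $n$.

### 3.2 Performance measures

Hao and Zhang's risks, conditional on the sample, are
$$\mathcal R^{\rm std}(f)=\mathbb E_x(f(x)-f^*(x))^2,\qquad \mathcal R^{\rm adv}_\alpha(f)=\mathbb E_x\sup_{\|\delta\|_2\le\alpha}(f(x+\delta)-f^*(x))^2 .$$
To separate the effect of overfitting from the sensitivity of $f^*$ itself, define
$$\|g\|_\alpha^2=\mathbb E_x\sup_{\|\delta\|_2\le\alpha}g(x+\delta)^2 .$$
We call $\|f-f^*\|_\alpha^2$ the *harm* of $f$. Minkowski's inequality gives, for any $f_0$,
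$$\Big|\sqrt{\mathcal R^{\rm adv}_\alpha(f)}-\|f-f^*\|_\alpha\Big|\le\sqrt{\mathcal R^{\rm adv}_\alpha(f^*)},\qquad \sqrt{\mathcal R^{\rm adv}_\alpha(f)}\le\sqrt{\mathcal R^{\rm adv}_\alpha(f_0)}+\|f-f_0\|_\alpha. \tag{1}$$
For $f^*(x)=\theta^Tx$ we have $\mathcal R^{\rm adv}_\alpha(f^*)=\alpha^2\|\theta\|_2^2$. So for a robust ground truth, the adversarial risk explodes exactly when the harm does.

### 3.3 The adversarial rank

A few leading coordinates are covered densely by the sample, so they cannot separate training points from test points. To set them aside, define
$$\tau=\min\Big\{t>0:\prod_{\lambda_j>t}\frac{256\lambda_j}{t}\le\sqrt n\Big\},\qquad m=\#\{j:\lambda_j>\tau\},\qquad \beta=\sqrt{\tau\log n}.$$
Then $m\le\log n$. Write $x=(z,v)$, where the *head* $z$ consists of the first $m$ coordinates. Let $\nu$ be the law of the *tail* $v$.

**Definition 1 (Adversarial rank).** For $a>0$ with $a^2<2\sum_{j>m}\lambda_j$, let $\gamma>0$ solve $2\sum_{j>m}(\lambda_j-\gamma)_+=a^2$, and put
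$$H(a)=\sum_{j>m}\log_+(\lambda_j/\gamma).$$
For larger $a$, put $H(a)=\infty$.

This is twice the rate–distortion function of $\nu$ at distortion $\sum_{j>m}\lambda_j-a^2/2$. Since $1-1/t\le\log t\le t-1$,
$$\frac{a^2}{2\tau}\le\frac{a^2}{2\lambda_{m+1}}\le H(a)\le\frac{a^2}{2\gamma}. \tag{2}$$
In particular, $H(a)\ge2\log n$ whenever $a\ge2\beta$.

## 4 Main results

### 4.1 Adversarial vulnerability of every feature map

**Theorem 1.** *Let $a\ge2\beta$, $H(a)<\infty$ and $\alpha\ge a+6\beta$. Put $u=nH(a)/N$. For every feature space $V$, each of the following holds with probability at least $1-2e^{-\sqrt n}$.*

*(a) Every $f\in V$ with $\frac1n\sum_i(f(x_i)-y_i)^2\le\sigma^2/200$ satisfies*
$$\|f-f^*\|_\alpha^2\ge c\,\sigma^2\min\Big\{1,\frac{u}{\log(2+1/u)}\Big\}.$$

*(b) Let $\xi>0$, and suppose $\bar u=\min\{u,\sqrt n\}$ exceeds a constant depending only on $\xi$. Then every interpolating $f\in V$ satisfies*
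$$\|f-f^*\|_\alpha^2\ge(2-\xi)\,\sigma^2\log\bar u .$$

### 4.2 Feature maps that attain the bounds

The constructions turn any predictor into an interpolator. Let $f_0$ be computed from the sample, and put $e_i=y_i-f_0(x_i)$ and $\hat\sigma^2=\|e\|_2^2/n$.

**Theorem 2.** *Let $a\ge\alpha+C\beta$ and $H=H(a)<\infty$. Put $u=nH/N$.*

*(a) If $N\ge16n$, there is a random $N$-dimensional feature map, independent of the sample, with the following property. With probability at least $1-1/n$, its minimum-norm interpolant $g$ of the residuals exists and satisfies*
$$\|g\|_\alpha^2\le\Big(2+C\sqrt{\tfrac{\log n}{H}}+C\sqrt{\tfrac nN}\Big)\hat\sigma^2u+\hat\sigma^2n^{-4}.$$

*(b) Suppose $u\to\infty$, $N/(n\log n)\to\infty$, and $\max_i|f_0(x_i)-f^*(x_i)|\le\sigma$ with probability tending to one. There is a random feature space which, with probability tending to one, contains an interpolant $g$ of the residuals with*
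$$\|g\|_\alpha^2\le(2+o_p(1))\,\sigma^2\log u .$$

*In both cases $\mathbb E_xg(x)^2=O_p\big(\hat\sigma^2(n\log n/N+n^{-4})\big)$.*

Thus $f_0+g$ interpolates the labels, and (1) bounds its adversarial risk.

### 4.3 The threshold

Both theorems hold for every spectrum, and their radii differ only by $O(\beta)$. The following condition makes that difference immaterial.

**Condition 1 (Regular budget).** We have $\beta=o(\alpha)$, and for some fixed $b\in(0,1)$, $H((1+b)\alpha)=O(H((1-b)\alpha))<\infty$.

Apply Theorem 1 with $a=(1-b)\alpha$. Apply Theorem 2 with $a=(1+b)\alpha$ and $f_0=f^*$, counting $f^*$ as one feature. This gives the following corollary, whose constants may depend on those in Condition 1.

**Corollary 3.** *Assume Condition 1, and let $u=nH(\alpha)/N$. The least harm of an interpolator, optimized over feature spaces, behaves as follows in probability.*

1. *If $u\to0$, it lies between $c\sigma^2u/\log(1/u)$ and $C\sigma^2(u+n^{-4})$.*
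2. *If $u\asymp1$, it is of order $\sigma^2$.*
3. *If $u\to\infty$, it is $\omega(\sigma^2)$. If also $u\le\sqrt n$ and $N=\omega(n\log n)$, it equals $(2+o(1))\sigma^2\log u$.*

**Example 1 (Flat spectrum).** Let $\Sigma=\lambda I_p$, with $p\gg n$ and $\lambda\log n\ll\alpha^2\ll p\lambda$. Then $m=0$, $\tau=\lambda$ and $H(\alpha)\sim\alpha^2/(2\lambda)$. For $\theta=0$, the linear minimum-norm interpolator has harm
$$(1+o_p(1))\frac{\alpha^2\sigma^2n}{p\lambda}=(2+o_p(1))\,\sigma^2u\qquad(N=p).$$
So Hao and Zhang's rate is the load, up to a constant and the factor $\sigma^2$. When $u=O(1)$, no $p$-dimensional feature map improves on the raw coordinates by more than a factor $C\log(2+1/u)$.

In the next two examples, $\alpha,\sigma>0$ are fixed and $f^*(x)=\theta^Tx$ with $\|\theta\|_2$ bounded.

**Example 2 (Too few features).** In Hao and Zhang's Example 3, $p=n^2$, $\lambda_1=1$, and the other eigenvalues are of order $n^{-6/5}$. Then $m=1$ and $\tau=256/\sqrt n$, so $\beta\to0$. For fixed $a$ we have $\gamma\ge\lambda_p/2$, and (2) gives $H(a)\asymp n^{6/5}$.

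The threshold is therefore $N\asymp n^{11/5}$. With $N=p$, the linear model has risk of order at least $n^{1/5}$, while the best feature map has harm
$$\big(\tfrac25+o(1)\big)\sigma^2\log n .$$
The explosion can be slowed but not removed. Likewise, every interpolating two-layer tangent model of width $o(n^{1/5})$ has exploding risk, whatever its activation and initialization. The width $e^n$ in their example is far above the threshold, so there the kernel is responsible.

**Example 3 (Badly chosen features).** In Hao and Zhang's Example 2, $\lambda_j=1/j$ for $j\le e^{n^{3/4}}$. The linear interpolator has adversarial risk of order at least $n^{1/4}$.

Stirling's formula gives $m\asymp1/\tau\asymp\log n$ and $\beta\asymp1$. For bounded $a$, the harmonic sum defining $\gamma$ gives $1/\gamma=O(m)$. Hence $H(a)\asymp\log n$ for bounded $a\ge2\beta$.

Let $f_0$ be least squares on the first $k=\lceil\log n\rceil$ coordinates. The omitted coordinates act as independent noise of variance at most $\|\theta\|_2^2/k$, and the squared coefficient error is $O_p(k^2/n)$. Theorem 2(a) and (1) then give, for any $N=\omega(n\log n)$, an interpolator with
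$$\mathcal R^{\rm std}=o_p(1),\qquad \mathcal R^{\rm adv}_\alpha\le\alpha^2\|\theta\|_2^2+o_p(1).$$
Its features read only the first $O(\log n)$ coordinates. If $\alpha$ exceeds an absolute constant, Theorem 1 shows that $N=o(n\log n)$ forces an explosion.

## 5 Outline of the argument

### 5.1 Technical lemmas

Fix $a\ge2\beta$ with $H=H(a)<\infty$. The first two lemmas explain what $H$ measures.

**Lemma 1.** *There is a set $G$ with $\nu(G)\ge1-n^{-2}$ such that every Borel $A\subset G$ with $\nu(A)\ge e^{-H}$ satisfies*
$$\nu\{v:\operatorname{dist}(v,A)\le a+4\beta\}\ge1-n^{-2}.$$

**Lemma 2.** *If $a\ge\alpha+C\beta$, there is a partition $D_0,\dots,D_K$ of $\mathbb R^p$ with $\log K\le H+C\sqrt{H\log n}$, such that $\mu(D_0)\le3n^{-6}$ and*
$$\mu\{x:\operatorname{dist}(x,D_k)\le\alpha\}\le n^{-6}\qquad(1\le k\le K).$$

The next two lemmas concern a fixed function space $W$ of dimension at most $N+1$.

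**Lemma 3.** *Let $Z_1,\dots,Z_s$ be independent, and let $r\ge1$ be an integer. Then*
$$\mathbb E\sup_g\prod_{i=1}^s\frac{g(Z_i)^{2r}}{\mathbb E\,g(Z_i)^{2r}}\le\binom{N+sr}{sr},$$
*where the supremum is over those $g\in W$ for which all denominators are positive and finite.*

Write $x_i=(z_i,v_i)$. For $g\in W$, define
$$\eta_i(g)=\min\big\{\eta\ge0:\ \nu\{v\in G:|g(z_i,v)|>\eta\}\le e^{-H}\big\}.$$

**Lemma 4.** *Let $1\le s\le n$ and $r\ge1$ be integers, and let $\kappa>1$. Let $E$ be the event that some $g\in W$ has at least $s$ indices with $v_i\in G$ and $|g(x_i)|>\kappa\eta_i(g)$. Then*
$$\mathbb P(E)\le\left[\frac{e^2n}{s}\binom{N+sr}{sr}^{1/s}\big(2e^{-H}+\kappa^{-2r}\big)\right]^s. \tag{3}$$

### 5.2 Proof sketches

**Lower bound.** An interpolator has $f-f^*=\epsilon_i$ at $x_i$. By Lemma 4, errors of size about $|\epsilon_i|/\kappa$ recur on sets of tails with probability $e^{-H}$. The adversary moves the head of a test point to a nearby training head, then reaches such a set by Lemma 1. Optimizing the degree $r$ gives the two regimes.

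**Upper bound.** Give each cell of Lemma 2 an independent Gaussian feature vector. The adversary can rarely reach a training cell. On the other cells it gains at most the maximum of about $e^H$ Gaussians of variance about $\hat\sigma^2n/N$. When $u$ is large, only the largest residuals are fitted in this way, and the rest are stored in bounded hash tables.

## 6 Conclusion and discussion

Harmless overfitting needs about $H$ features per training example. The effective ranks of Bartlett et al. decide whether the linear model overfits benignly. The adversarial rank decides whether any feature map of a given size overfits harmlessly.

Three questions remain. First, we have not closed the factor $\log(1/u)$ for $u\to0$. It arises for the same reason as the logarithm in Alon's bound on nearly orthogonal vectors. Second, our constructions use $\Sigma$ and about $e^H$ cells, and we do not know whether standard random features attain the same threshold. Third, Theorem 2(b) is nonlinear in the labels, and minimum-norm interpolation may be unable to match its $\log u$ growth.

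## Appendix A. Technical lemmas from prior works

The first fact is from Talagrand (1996). The others are standard; see Vershynin (2018).

**(A1)** For a probability measure $\rho$ on $\mathbb R$, $W_2^2(\rho,\mathcal N(0,s^2))\le2s^2\,\mathrm{KL}(\rho\,\|\,\mathcal N(0,s^2))$.

**(A2)** If $v$ is Gaussian with covariance at most $\tau I$ and $F$ is 1-Lipschitz, then $\mathbb P(F(v)>\mathbb EF(v)+t)\le e^{-t^2/(2\tau)}$.

**(A3)** For a standard Gaussian vector $\zeta$ and a symmetric matrix $A$, with probability at least $1-2e^{-t}$,
$$|\zeta^TA\zeta-\operatorname{tr}A|\le C(\|A\|_F\sqrt t+\|A\|_2t).$$

**(A4)** An $n\times N$ standard Gaussian matrix with $N\ge n$ has least singular value at least $\sqrt N-\sqrt n-t$, with probability at least $1-2e^{-t^2/2}$.

## Appendix B. Proofs for the geometric lemmas

### B.1 Proof of Lemma 1

Let $\rho$ be a law on $\mathbb R$ with second moment $b$ and $d=\mathrm{KL}(\rho\,\|\,\mathcal N(0,\lambda))<\infty$. We claim that
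$$W_2^2(\rho,\mathcal N(0,\lambda))\le(1-\gamma/\lambda)_+\,b+(\lambda-\gamma)_++2\gamma\big(d-\log_+(\lambda/\gamma)\big). \tag{4}$$
For $\lambda\le\gamma$, this follows from (A1).

For $\lambda>\gamma$, let $\Gamma$ be the maximum of $\mathbb E[XZ]$ over couplings of $X\sim\rho$ and $Z\sim\mathcal N(0,1)$. Then $W_2^2(\rho,\mathcal N(0,s^2))=b+s^2-2s\Gamma$ for all $s>0$. For $s=\gamma/\sqrt\lambda$,
$$\mathrm{KL}(\rho\,\|\,\mathcal N(0,s^2))=d-\log\frac\lambda\gamma+\frac b{2s^2}-\frac b{2\lambda}.$$
So (A1) gives
$$-2s\Gamma\le2s^2\big(d-\log(\lambda/\gamma)\big)-s^2(1+b/\lambda).$$
Multiplying by $\sqrt\lambda/s$ and adding $b+\lambda$ proves (4).

Now put
$$q(v)=\sum_{j>m}(1-\gamma/\lambda_j)_+v_j^2,\qquad G=\{\sqrt q\le a/\sqrt2+2\beta\}.$$
The function $\sqrt q$ is 1-Lipschitz and $\mathbb Eq=a^2/2$. Hence (A2) gives $\nu(G)\ge1-n^{-2}$.

Let $A\subset G$ have $\nu(A)\ge e^{-H}$. Couple $Y\sim\nu(\cdot\mid A)$ with $Y'\sim\nu$ one coordinate at a time. At step $j$, couple the conditional law of $Y_j$ given its past optimally with $\mathcal N(0,\lambda_j)$. By the chain rule, the expected conditional divergences sum to $\log(1/\nu(A))\le H$. Summing (4) therefore gives
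$$\mathbb E\|Y-Y'\|_2^2\le\mathbb Eq(Y)+a^2/2\le(a+2\beta)^2 .$$
So $\mathbb E\operatorname{dist}(Y',A)\le a+2\beta$. Apply (A2) with $t=2\beta$. ∎

### B.2 Proof of Lemma 2

Work in the coordinates $J=\{j>m:\lambda_j>\gamma\}$, since projecting onto them does not increase distances. Put $\rho_j=\gamma/\lambda_j$ and $\Delta_j=\lambda_j-\gamma$. Then $\sum_J\Delta_j=a^2/2$ and $\Delta_j\le\lambda_j\le\tau$.

Let $w$ and $\zeta$ be independent centered Gaussian vectors with independent coordinates, of variances $\lambda_j(1-\rho_j^2)$ and $\lambda_j\rho_j^2$ respectively. Then $y=w+\zeta$ has the law of $x_J$. Define
$$P_w(x)=\sum_J\big[(1-\rho_j)x_j^2-2w_jx_j\big],\qquad Q_w(y)=\sum_J\big[w_j^2+2w_j\zeta_j-(\rho_j^{-1}-1)\zeta_j^2\big],$$
with $\zeta=y-w$. Since $2x_j\zeta_j\le\rho_jx_j^2+\zeta_j^2/\rho_j$, all $x,y,w$ satisfy
$$\|x-y\|_2^2\ge P_w(x)+Q_w(y). \tag{5}$$

**Step 1: the cells.** Under the joint law, $Q_w(y)$ has mean $a^2/2$. In standardized variables it is a quadratic form with $2\times2$ blocks, whose entries have squares at most $4\tau\Delta_j$. Its Frobenius norm is at most $Ca\sqrt\tau$, and its operator norm is at most $C\tau$. Also $\mathbb E\|w\|_2^2\le a^2$. By (A2), (A3) and $a\ge2\beta$, with probability at least $1-n^{-6}/2$,
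$$\|w\|_2\le C_1a,\qquad Q_w(y)\ge a^2/2-C_1a\beta. \tag{6}$$
Let $D(w)$ be the set of $y$ for which (6) holds. It is empty when $\|w\|_2>C_1a$.

Fix $w$ with $\|w\|_2\le C_1a$, and let $x\sim\mu$. The quadratic part of $P_w(x)$ has weights $\Delta_j$ in standardized variables. Its linear part has variance at most $4C_1^2a^2\tau$. Hence $P_w(x)\ge a^2/2-C_2a\beta$ with probability at least $1-n^{-6}$. On this event, (5) gives
$$\operatorname{dist}(x_J,D(w))^2\ge a\big(a-(C_1+C_2)\beta\big)>\alpha^2,$$
provided the constant in $a\ge\alpha+C\beta$ exceeds $C_1+C_2$.

**Step 2: the covering.** The logarithm of the ratio of the density of $y$ given $w$ to the marginal density of $y$ is
$$\iota(w,y)=H+\sum_J\Big[\frac{y_j^2}{2\lambda_j}-\frac{\zeta_j^2}{2\lambda_j\rho_j^2}\Big].$$
The $j$th block of this quadratic form has eigenvalues $\pm\frac12\sqrt{1-\rho_j^2}$. Since $1-\rho_j^2\le2\log(1/\rho_j)$, the squared Frobenius norm is at most $H$. By (A3) and $H\ge2\log n$, we have
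$$\iota\le H':=H+C\sqrt{H\log n}$$
with probability at least $1-n^{-6}/2$.

By Markov's inequality, all $y$ outside a set of measure $2n^{-6}$ satisfy
$$\mathbb P\big(y\in D(w),\ \iota\le H'\mid y\big)\ge\tfrac12 .$$
For such $y$, a change of measure shows that an independent copy $w'$ of $w$ has $\mathbb P(y\in D(w'))\ge e^{-H'}/2$.

Draw $K=\lceil12e^{H'}\log n\rceil$ independent copies. The expected uncovered measure is at most $3n^{-6}$. Fix a realization attaining this bound, make its cells disjoint, and let $D_0$ be the remainder. ∎

## Appendix C. Proof for Theorem 1

### C.1 Proof of Lemma 3

The function $F_g=\prod_ig(Z_i)^r$ is a homogeneous polynomial of degree $sr$ in the at most $N+1$ coefficients of $g$. So the admissible $F_g$ span a subspace of $L^2$ of dimension at most $\binom{N+sr}{sr}$.

Let $(\chi_k)$ be an orthonormal basis of this subspace. Almost surely, all admissible $g$ satisfy
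$$F_g^2\le\mathbb E[F_g^2]\sum_k\chi_k^2 .$$
This holds simultaneously in $g$ because the space is finite-dimensional. By independence, $\mathbb E F_g^2=\prod_i\mathbb Eg(Z_i)^{2r}$. Divide and take expectations. ∎

### C.2 Proof of Lemma 4

Condition on the heads, and fix an index set $S$ of size $s$. Replace each $g$ by $g\mathbf 1\{v\in G\}$, which does not increase the dimension. Let $E_S$ be the event in the lemma with index set $S$.

Put $M=\lfloor e^H\rfloor$. For $i\in S$, draw independent $v_{i1},\dots,v_{iM}\sim\nu$ and an independent uniform index $J_i$, and realize $v_i$ as $v_{iJ_i}$. Let $E'$ be the event that some $g$ satisfies
$$|g(z_i,v_{iJ_i})|>\kappa\max_{j\ne J_i}|g(z_i,v_{ij})|\qquad\text{for all }i\in S.$$

Condition on the indices $J_i$ and the tails $v_i$, and suppose $g$ witnesses $E_S$. The other entries are still independent with law $\nu$. They all satisfy $|g(z_i,v_{ij})|\le\eta_i(g)$ with probability at least $(1-1/M)^{s(M-1)}\ge e^{-s}$. Hence $\mathbb P(E_S)\le e^s\,\mathbb P(E')$.

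Now condition on the array $(v_{ij})$ instead, and apply Lemma 3 to $Z_i=(z_i,v_{iJ_i})$. A witness for $E'$ satisfies
$$0<\frac1M\sum_jg(z_i,v_{ij})^{2r}\le\Big(\frac1M+\kappa^{-2r}\Big)g(Z_i)^{2r}\qquad(i\in S).$$
Markov's inequality gives
$$\mathbb P(E')\le\binom{N+sr}{sr}\Big(\frac1M+\kappa^{-2r}\Big)^s .$$
Finally use $M\ge e^H/2$, and sum over the at most $(en/s)^s$ sets $S$. ∎

### C.3 Proof of the theorem

Take $W=V+\operatorname{span}(f^*)$ and $g=f-f^*$.

**Step 1: covering the heads.** Partition $\mathbb R^m$ into cubes of side $\sqrt\tau$, with a vertex at the origin. Each cube has diameter at most $\beta$. If $m=0$, there is a single cube.

In coordinate $j$, put $h=\sqrt{\tau/\lambda_j}<1$. The square roots of the interval probabilities sum to at most
$$2(2\pi)^{-1/4}\sqrt h\sum_{k\ge0}e^{-k^2h^2/4}\le2(2\pi)^{-1/4}\sqrt h\Big(1+\frac{\sqrt\pi}h\Big)\le\Big(\frac{256\lambda_j}\tau\Big)^{1/4}.$$
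By the definition of $\tau$, the square roots of the cube probabilities sum to at most $n^{1/8}$.

Call a cube *heavy* if its probability is at least $n^{-1/2}$. There are at most $\sqrt n$ heavy cubes. The other cubes have total probability at most $n^{-1/4}n^{1/8}=n^{-1/8}$.

**Step 2: the attack.** Fix $\omega\in(0,1)$ and $t>0$. Suppose the event $E$ of Lemma 4 fails and $g$ has the following property.

> $(*)$ Every union of heavy cubes with probability at least $\omega$ contains the heads of at least $s$ examples with $v_i\in G$ and $|g(x_i)|>t$.

We claim that
$$\|g\|_\alpha^2\ge(1-\omega-2n^{-1/8})\,t^2/\kappa^2. \tag{7}$$

Call a cube *exposed* if it contains some $z_i$ with $\eta_i(g)>t/\kappa$. The unexposed heavy cubes have total probability less than $\omega$, since otherwise $(*)$ would imply $E$.

Suppose a test head lies in an exposed cube, with witness $i$. The set $\{v\in G:|g(z_i,v)|>t/\kappa\}$ has measure greater than $e^{-H}$. By Lemma 1, with probability at least $1-n^{-2}$ the test tail is within $a+5\beta$ of a point of this set. Moving the head to $z_i$ costs at most $\beta$ more, so the total is at most $\alpha$. This proves (7).

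**Step 3: counting noisy examples.** Let $q_t=\mathbb P(|\epsilon|>t)$, and suppose $n\omega q_t\ge18\sqrt n$. Fix a union of heavy cubes with probability at least $\omega$. The number of examples with head in this union, $v_i\in G$ and $|\epsilon_i|>t$ is binomial, with mean at least $(1-n^{-2})n\omega q_t$.

By Chernoff's bound, this number is below $n\omega q_t/2$ with probability at most $e^{-n\omega q_t/9}$. There are at most $2^{\sqrt n}$ unions. So with probability at least $1-e^{-\sqrt n}$, every one of them contains at least $n\omega q_t/2$ such examples.

**Step 4: part (a).** Step 3 with $\omega=1/2$ and $t=\sigma$ supplies at least $0.079n$ examples in each union. At most $n/50$ training residuals exceed $\sigma/2$ in absolute value. So $(*)$ holds with $s=\lceil n/20\rceil$ and threshold $\sigma/2$.

Put $L=\log(2+1/u)$ and $r=\lfloor c_0H/L\rfloor$, where $c_0$ is a small absolute constant.

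*Case $r\ge1$.* Let $A=e(1+20N/(nr))$, so that $\binom{N+sr}{sr}\le A^{sr}$. Since $r\ge c_0H/(2L)$,
$$A\le e\Big(1+\frac{40L}{c_0u}\Big),\qquad \log A\le1+\log(1+40/c_0)+2L .$$
As $L\ge\log2$, a small enough $c_0$ gives $r\log A\le H/2$. Take $\kappa^2=40e^3A$. The bracket in (3) is then at most
$$40e^2e^{-H/2}+\frac1{2e}\le\frac1e .$$
So $\mathbb P(E)\le e^{-s}$, and (7) gives
$$\|g\|_\alpha^2\ge c\sigma^2/A\ge c\sigma^2\min\{1,u/L\}.$$

*Case $r=0$.* Here $u/L<n/(c_0N)$, so it suffices to show $\|g\|_{L^2(\mu)}^2\ge c\sigma^2\min\{1,n/N\}$. We may assume that this norm is finite. Functions in $W$ that vanish almost everywhere almost surely vanish on the whole sample, so we may also assume that it is positive.

Apply Lemma 3 with degree one and $Z_i=x_i$, and put $\kappa^2=20e^3(1+20N/n)$. The probability that some $g$ has $|g(x_i)|>\kappa\|g\|_{L^2(\mu)}$ at $s$ indices is at most
$$\binom ns\binom{N+s}s\kappa^{-2s}\le e^{-s}.$$
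Outside this event, $(*)$ gives $\|g\|_{L^2(\mu)}\ge\sigma/(2\kappa)$, as required.

**Step 5: part (b).** Fix $\xi\in(0,1)$, and choose $B\ge1$ so that $\log(e(1+b/\xi))\le b/2$ for all $b\ge B$. Take
$$\kappa=1+\xi,\qquad r=\Big\lceil\frac H{2\log\kappa}\Big\rceil\le\frac H\xi,\qquad s=\Big\lceil\frac{Bn}{\bar u}\Big\rceil\ge\sqrt n .$$
Then $b=sH/N\ge B$, and
$$\frac1s\log\binom{N+sr}{N}\le\frac Ns\log\Big(e\Big(1+\frac{sr}N\Big)\Big)\le\frac Hb\log\big(e(1+b/\xi)\big)\le\frac H2 .$$
Since $\kappa^{-2r}\le e^{-H}$ and $H\ge2\log n$, the bracket in (3) is at most $3e^2\sqrt n\,e^{-H/2}\le1/e$. Thus $\mathbb P(E)\le e^{-\sqrt n}$.

Take $\omega=\xi$, and choose $t$ with $q_t=18s/(\xi n)$. For large $\bar u$ we have $q_t\le36B/(\xi\bar u)<1$, and the Gaussian tail asymptotics give $t^2\ge(2-\xi)\sigma^2\log\bar u$.

An interpolator has $g(x_i)=\epsilon_i$, so Step 3 gives $(*)$. By (7),
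$$\|g\|_\alpha^2\ge\frac{(1-\xi-2n^{-1/8})(2-\xi)}{(1+\xi)^2}\,\sigma^2\log\bar u .$$
Since $n\ge\bar u^2$, rescaling $\xi$ completes the proof. ∎

## Appendix D. Proof for Theorem 2

**Part (a).** Take the partition of Lemma 2, and draw independent $\psi_1,\dots,\psi_K\sim\mathcal N(0,I_N)$. Let $\phi=\psi_k$ on $D_k$ and $\phi=0$ on $D_0$.

With probability at least $1-n^{-3}$, the training inputs lie in distinct cells other than $D_0$. Given such a sample, the feature matrix $\Phi$ is standard Gaussian. By (A4), with probability at least $1-2e^{-n/2}$, the minimum-norm coefficient vector $\hat b=\Phi^T(\Phi\Phi^T)^{-1}e$ satisfies
$$\|\hat b\|_2\le\frac{\|e\|_2}{\sqrt N-2\sqrt n}.$$

Condition also on $\Phi$. On the cells $D_k$, $k\ge1$, that contain no training input, the values of $g=\hat b^T\phi$ are independent $\mathcal N(0,\|\hat b\|_2^2)$ variables. With probability at least $1-n^{-2}$, all their squares are at most $2\|\hat b\|_2^2\log(2Kn^2)$.

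On the cell of $x_i$ we have $g=e_i$, and a test ball meets this cell with probability at most $n^{-6}$. Therefore
$$\|g\|_\alpha^2\le\frac{2\|e\|_2^2\log(2Kn^2)}{(\sqrt N-2\sqrt n)^2}+n^{-6}\|e\|_2^2. \tag{8}$$
The bound on $\log K$ and $N\ge16n$ give the stated inequality.

The conditional expectation of $\mathbb E_xg(x)^2$ is at most $\|\hat b\|_2^2+n^{-6}\|e\|_2^2$. Markov's inequality gives the claim on the standard risk.

**Part (b).** Put $t=\sigma\sqrt{2\log u}$. Split $e=e'+e''$, where $e'$ keeps the entries with $|e_i|>t+\sigma$. Those entries have $|\epsilon_i|>t$ and $|e_i|\le2|\epsilon_i|$. Since $\mathbb E[\epsilon^2\mathbf 1\{|\epsilon|>t\}]\le C\sigma^2\sqrt{\log u}/u$,
$$\|e'\|_2^2=O_p\big(n\sigma^2\sqrt{\log u}/u\big).$$
Interpolate $e'$ as in part (a), with $\lfloor N/2\rfloor$ features. By (8), the interpolant $g'$ satisfies $\|g'\|_\alpha^2=O_p(\sigma^2\sqrt{\log u})$.

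To fit $e''$, let $T=\lceil\log n\rceil$ and $B=\lfloor N/(2T)\rfloor$, so that $n/B\to0$. Transform the first coordinate of $x$ to a uniform variable on $(0,1)$, and let $h_1(x),\dots,h_T(x)$ be its first $T$ digits in base $B$. These digits are independent and uniform. Use the $TB\le N/2$ features $\mathbf 1\{h_\ell(x)=b\}$.

Call table $\ell$ *private* for example $i$ if no other training input has the same value of $h_\ell$. For fixed $i$, the tables fail to be private independently, each with probability at most $n/B$. For fixed $\xi\in(0,1)$ and large $n$, at least $\xi T$ of them fail with probability at most
$$2^T(n/B)^{\xi T}\le n^{-2}.$$
So with probability at least $1-1/n$, every example $i$ has $T_i\ge(1-\xi)T$ private tables.

Give each private bin of example $i$ the weight $e_i''/T_i$, and give all other bins weight zero. The resulting function $g''$ interpolates $e''$ exactly. Directly, and by Cauchy–Schwarz,
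$$\sup_x|g''(x)|\le\frac{t+\sigma}{1-\xi},\qquad \mathbb E_xg''(x)^2\le\frac{\|e\|_2^2}{(1-\xi)^2B}.$$
Thus $g=g'+g''$ interpolates $e$, satisfies the claimed standard-risk bound, and has
$$\|g\|_\alpha\le\frac{t+\sigma}{1-\xi}+O_p\big(\sigma(\log u)^{1/4}\big).$$
Since $\xi$ is arbitrary, $\|g\|_\alpha^2\le(2+o_p(1))\sigma^2\log u$. ∎
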